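\documentclass{amsart}

\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\zs}{0{*}}
\newcommand{\os}{1{*}}
\newcommand{\sz}{{*}0}
\newcommand{\so}{{*}1}

\begin{document}

\title[Quantized Training is NP-hard on a Fixed Sample]{Quantized Neural Network Training is NP-hard on a Fixed Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantized neural network with a bounded number of inputs and outputs can compute only boundedly many functions. Ganian, Sommer and Sorge asked for the complexity of training such networks when these two dimensions are the only parameters. We settle this question. For every number of quantization levels there is one fixed sample, with at most $26$ inputs and a single output, such that deciding whether a given architecture can fit it is NP-complete. For binary networks, $17$ inputs and $48$ data points suffice. On a larger fixed sample it is NP-hard even to distinguish a perfect fit from error at least $1/2-\epsilon$. The construction resembles the decomposition behind the data-independent training polytope of Bienstock, Mu\~noz and Pokutta. We also obtain nearly matching bounds on the size of such polytopes in fixed dimension, and we show that training becomes fixed-parameter tractable once the depth is added as a parameter.
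\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Neural networks are often trained and deployed in low precision. In a \emph{quantized} network, all weights, biases and neuron values belong to a fixed set of $d$ integers. Given an architecture $G$ with $n$ inputs and $m$ outputs, and a sample $(\hat x^i,\hat y^i)_{i=1}^D$, the training problem is
\begin{equation}\label{eq:erm}
  \min_{\phi\in\Phi}\ \frac1D\,\bigl|\{\,i : f(\hat x^i,\phi)\neq \hat y^i\,\}\bigr|,
\end{equation}
where $\Phi$ is the set of quantized parameter vectors of $G$ and $f(\cdot,\phi)$ is the function that the network computes.

Suppose that $d$, $n$ and $m$ are constants. Then there are only constantly many possible data points and constantly many candidate functions. All that remains is to decide which of these functions the graph $G$ can compute. Whether this is tractable is the main question left open by Ganian, Sommer and Sorge \cite{GSS}. We show that it is NP-hard, even when the whole sample is fixed in advance.

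\subsection{Related Work}

Ganian, Sommer and Sorge \cite{GSS} began the parameterized study of \eqref{eq:erm}, and we use their model. They prove several hardness results for $d=2$, in which $n$ or $m$ grows with the instance. They also prove fixed-parameter tractability when $n$ is combined with the width or treewidth of $G$, and with either $m$ or the number of allowed errors. For the parameter $n+m$ alone they obtain neither an algorithm nor a lower bound.

Other hardness results also store the instance in something besides the hidden layers' wiring. Judd \cite{Judd} uses many outputs, and Blum and Rivest \cite{BR} use many inputs. Froese and Hertrich \cite{FH} show that training real-valued ReLU networks is NP-hard with two inputs, using a growing sample. Doron-Arad \cite{DA} proves hardness for discrete parameters with fixed dimensions and sample size, but there the admissible parameter values are part of the instance and neuron values are unbounded.

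Results in network coding point towards tractability. In an acyclic multicast network, the number of nodes that must do more than forward a symbol is bounded in terms of the rate and the number of terminals \cite{LSB}. For a fixed field and a fixed number of source--sink pairs, linear codes can be found in polynomial time \cite{INPRY}. Our results show that quantized networks behave differently.

Also related is the work of Bienstock, Mu\~noz and Pokutta \cite{BMP}, which builds on \cite{BM}. They write training as a path of small bags, one for each data point. They treat the data entries as variables that range over a whole grid, so all bags have the same local solutions. The outcome is one polytope for each architecture, with a face for every sample.

We borrow several tools. The analysis of the binary case uses the basic step of the Karchmer--Wigderson game \cite{KW}. The general case uses the link between zero-error decoding and graph coloring \cite{Wit}, and multicolorings of odd cycles \cite{Stahl}. The gap amplification follows O'Donnell \cite{OD}, and the algorithm for bounded depth uses color-coding \cite{AYZ}.

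\subsection{Contribution}

Our construction resembles the decomposition of \cite{BMP}, with the roles of sample and architecture exchanged. Our architecture contains a path of small bags, with one or two bags for each constraint of an NP-hard instance. The two symbols that pass from a bag to the next range over their whole grid. As in \cite{BMP}, every bag therefore faces the same local condition, however long the path is. This allows a sample of constant size to test all bags at once. The new ingredient is a family of codes for which a bag can meet its condition only by imposing the same difficulty on the next bag.

\subsubsection{An architecture-independent sample}
For every $d\ge2$ we construct samples with one output and the following properties.

\paragraph{\emph{Exact training}}
There is a sample with at most $26$ inputs for which deciding whether \eqref{eq:erm} has value zero is NP-complete (Main Theorem~\ref{thm:main}). Unless $\mathrm{P}=\mathrm{NP}$, training is thus not fixed-parameter tractable in $n+m$, and not even polynomial for fixed $n+m$.

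\paragraph{\emph{Approximate training}}
For every $\epsilon>0$ there is a sample for which it is NP-hard to distinguish value $0$ from value at least $1/2-\epsilon$ (Theorem~\ref{thm:gap}). The network with all parameters zero has error $1/2$ on this sample.

\subsubsection{Complexity results for the remaining parameters}
Our architectures have unbounded width $w$ and unbounded depth $k$. Both are necessary, as Table~\ref{tab:results} shows. In fixed dimension, the method of \cite{BMP} gives a data-independent polytope of size $2^{O(w)}|V(G)|$. For $d=2$ we prove, without any complexity assumption, that size $2^{\Omega(w/\log w)}$ is needed.

\begin{table}[ht]
\centering
\caption{Complexity of \eqref{eq:erm} for each fixed $d\ge 2$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Parameter & Complexity & Reference\\
\midrule
$n+m$, or $n+m+D$ & NP-hard for constant values & Main Theorem~\ref{thm:main}\\
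$n+m+{}$width or treewidth & fixed-parameter tractable & \cite{GSS}\\
$n+m+{}$depth & fixed-parameter tractable & Theorem~\ref{thm:depth}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The hard architectures are sparse and irregular, since their wiring stores the instance. We make no hardness claim for fully connected networks.
\end{remark}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:chain} describes the path of bags and states the main theorem, and Section~\ref{sec:codes} supplies the codes that complete its proof. Section~\ref{sec:gap} treats approximate training. Section~\ref{sec:structure} deals with bounded width and bounded depth, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

The integer $d\ge 2$ is fixed throughout, and hidden constants may depend on it. Vectors are compared coordinate by coordinate.

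\subsection{Quantized neural networks}

Let
\[
W_d=\{z\in\Z : -\lfloor (d-1)/2\rfloor\le z\le\lceil (d-1)/2\rceil\},
\]
so that $W_2=\{0,1\}$ and $W_3=\{-1,0,1\}$. Let $Q=\{0,\dots,q-1\}$ be the nonnegative part of $W_d$, and note that $q\geq 2$. The activation is the clipped ReLU $\psi(z)=\min\{q-1,\max\{0,z\}\}$.

An \emph{architecture} is a directed acyclic graph $G$ whose vertices, the \emph{neurons}, are partitioned into layers $V_0,\dots,V_k$. Every arc goes from a layer to the next one. The sources are the $n$ inputs in $V_0$, and the sinks are the $m$ outputs in $V_k$. The \emph{depth} is $k$ and the \emph{width} is $w=\max_i|V_i|$.

A \emph{network} on $G$ gives each arc $uv$ a weight $\phi_{uv}\in W_d$ and each non-input neuron $v$ a bias $\phi_v\in W_d$. The value of $v$ is
\[
\operatorname{val}(v)=\psi\Bigl(\sum_{uv\in E(G)}\phi_{uv}\operatorname{val}(u)-\phi_v\Bigr).
\]
Data points lie in $W_d^n\times W_d^m$. A network \emph{fits} a sample if it makes no error on it. For $d=2$ the weights are nonnegative, so every neuron is a monotone function of its in-neighbors.

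\subsection{Binary problems with small treewidth}

A \emph{tree-decomposition} of a system of constraints is a tree with a set of variables, called a \emph{bag}, at each node. The variables of each constraint must lie in a common bag, and the bags containing a given variable must form a subtree. We use the following result in Section~\ref{sec:structure}.

\begin{theorem}[\cite{BM,BMP}]\label{thm:BM}
Suppose that a system of constraints on binary variables has a tree-decomposition with $B$ bags, each of size at most $\omega$. Then the convex hull of its solutions is the projection of a polytope with $O(2^{\omega}B)$ variables and constraints.
\end{theorem}

\subsection{Schemes and programs}

It is convenient to design graphs whose nodes compute more than a single neuron can. A \emph{scheme} is a directed acyclic graph with $n$ sources, one sink and in-degree at most $12$. We say that a node \emph{reads} its in-neighbors. A \emph{program} assigns a function $Q^j\to Q$ to each node of in-degree $j\geq1$. When $d=2$ these functions must be monotone. A program is \emph{realizable} if $d\ge3$, or if $d=2$ and each of its functions vanishes at the zero vector.

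\begin{lemma}\label{lem:scheme}
From a scheme with $N$ nodes one can construct in polynomial time an architecture of width and depth $O(N)$, with the same inputs and one output, such that on inputs from $Q^n$:
\begin{enumerate}[(a)]
\item every network computes the same function as some program;
\item every realizable program computes the same function as some network.
\end{enumerate}
\end{lemma}

\begin{proof}
We replace each non-source node by a block of constant size. The block reads the in-neighbors of the node, and only its last neuron is read from outside. Note that $\psi(a)$ copies $a\in Q$, and that $\psi(a+b-1)$ is the conjunction of two bits.

For $d=2$, the block computes the conjunction of every nonempty subset of its inputs. Its last neuron has bias $0$ and reads all these conjunctions, so its weights select a disjunction of them. Every monotone function that vanishes at zero has this form.

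For $d\ge3$ we have $\{-1,0,1\}\subseteq W_d$. For an input $a$ of the block, put $a^{(0)}=a$ and $a^{(j)}=\psi(a^{(j-1)}-1)$ for $1\le j<q$. The indicator of $a\ge j$ is $\psi(a^{(j-1)}-a^{(j)})$. Differences of these bits give the indicators of $a=j$, where for $j=0$ we use the bias $-1$. Conjunctions then give the indicator of each possible input vector of the block. The last neuron reads $q-1$ separate copies of each such indicator. With weights in $\{0,1\}$ and bias $0$, it can compute any function with values in $Q$.

The resulting graph has $O(N)$ arcs. Put the inputs in layer $0$, give every other neuron its own layer in a topological order, and subdivide each arc that skips a layer. The subdividing neurons can copy, which proves (b). For any choice of parameters, the last neuron of a block is a function of the values that the node reads, and this function is monotone if $d=2$. This proves (a).
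\end{proof}

A program \emph{resolves} a sample if its outputs differ on any two data points with different labels. A program that fits a sample also resolves it.

\section{Hardness via an architecture-independent sample}
\label{sec:chain}

\subsection{A chain of identical bags}

Both of our constructions have the following form.

\begin{definition}\label{def:sample}
A \emph{chain sample} has one data point for each \emph{setting} $\sigma$ from a finite set, each \emph{payload} $(X,Y)\in Q^2$, and each \emph{query} from a finite set. The inputs of this point are:
\begin{itemize}
\item \emph{control inputs}, which depend only on $\sigma$ and include two groups $\rho_0$ and $\rho_1$;
\item a code word $a_0=E_0^\sigma(X)\in Q^b$ and the symbol $x_1=Y$;
\item the query.
\end{itemize}
The label depends only on the payload and the query. For any two distinct payloads, some query gives them different labels.
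\end{definition}

\begin{definition}\label{def:chain}
A \emph{chain} of length $T\ge 2$ is a scheme on these inputs with the following further nodes:
\begin{itemize}
\item \emph{choice nodes}, which read only control inputs;
\item for $1\le t\le T$, a group $a_t$ of $b$ nodes, each reading $x_t$ and some control inputs and choice nodes;
\item for $0\le t<T$, a node $x_{t+2}$ that reads $a_t$, $a_{t+1}$ and $\rho_t$;
\item the output, which reads $x_T$, $x_{T+1}$ and the query.
\end{itemize}
Here and below, the index $t$ of a quantity that belongs to the setting, such as $\rho_t$, is taken modulo $2$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  one/.style={circle,draw,inner sep=2pt},
  many/.style={rectangle,draw,inner sep=5pt}]
\node[many] (a0) at (0,1.3) {$a_0$};
\node[one]  (x1) at (0,0) {$x_1$};
\node[many] (a1) at (1.3,0) {$a_1$};
\node[one]  (x2) at (2.6,1.3) {$x_2$};
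\node[many] (a2) at (3.9,1.3) {$a_2$};
\node[one]  (x3) at (5.2,0) {$x_3$};
\node[many] (a3) at (6.5,0) {$a_3$};
\node[one]  (x4) at (7.8,1.3) {$x_4$};
\node[many] (a4) at (9.1,1.3) {$a_4$};
\node[one]  (x5) at (10.4,0) {$x_5$};
\foreach \u/\v in {a0/x2,x1/a1,a1/x2,a1/x3,x2/a2,a2/x3,a2/x4,x3/a3,a3/x4,a3/x5,x4/a4,a4/x5}
  \draw[->] (\u) -- (\v);
\end{tikzpicture}
\caption{A chain of length $4$, without its control inputs, choice nodes, query and output. The upper row is meant to carry $X$ and the lower row $Y$.}
\label{fig:chain}
\end{figure}

The bags $\{x_t,a_t,x_{t+1},a_{t+1},x_{t+2}\}$ form a path; see Figure~\ref{fig:chain}. Fix a program and put $x_0=X$. The values of the control inputs and choice nodes depend only on $\sigma$. Hence there are maps $E_t^\sigma:Q\to Q^b$, and maps $F_t$ that do not depend on $\sigma$, with
\[
a_t=E_t^\sigma(x_t),\qquad x_{t+2}=F_t(a_t,a_{t+1},\rho_t).
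\]
Since the payload ranges over the whole grid $Q^2$, all bags obey the same condition.

\begin{lemma}\label{lem:local}
Suppose that the program resolves the sample. Then for every setting $\sigma$, every $0\le t<T$ and every $y\in Q$, the map
\[
x\longmapsto F_t\bigl(E_t^\sigma(x),E_{t+1}^\sigma(y),\rho_t\bigr)
\]
is injective on $Q$. In particular, $E_t^\sigma$ is injective for $t<T$.
\end{lemma}

\begin{proof}
Fix $\sigma$. If two payloads led to the same pair $(x_T,x_{T+1})$, they would receive the same output for every query. So the map $(X,Y)\mapsto(x_T,x_{T+1})$ is injective. It is the composition of the maps
\[
(x,y)\longmapsto\bigl(y,\,F_t(E_t^\sigma(x),E_{t+1}^\sigma(y),\rho_t)\bigr),\qquad 0\le t<T,
\]
from the finite set $Q^2$ to itself. Each of these is therefore a bijection.
\end{proof}

\subsection{The main theorem}

With suitable codes, chains can express NP-hard problems.

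\begin{maintheorem}\label{thm:main}
For every $d\ge2$ there is a sample $\cS_d$ with the following properties.
\begin{enumerate}[(a)]
\item It has one output, and its labels are $0$ and $1$ in equal numbers. For $d=2$ it has $17$ inputs and $48$ points. For $d\geq3$ it has $26$ inputs.
\item Given an architecture $G$, it is NP-complete to decide whether some network on $G$ fits $\cS_d$.
\item Under the Exponential Time Hypothesis, this cannot be decided in time $2^{o(w+k)}|V(G)|^{O(1)}$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
The samples are defined in Section~\ref{sec:codes}, where (a) can be read off. The problem is in NP because a network is a certificate.

For $d=2$ we reduce from \textsc{Set Splitting} with sets of size at most $3$. For $d\ge3$ we reduce from coloring a graph with $\binom{q+1}{2}\ge3$ colors. Both problems are NP-complete \cite{GJ}. By sparsification \cite{IPZ} and the standard linear reductions, neither can be solved in time $2^{o(N)}$ under the Exponential Time Hypothesis. Here $N$ counts elements and sets, or vertices and edges.

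Propositions~\ref{prop:binary} and~\ref{prop:general} turn an instance into a chain with $O(N)$ nodes. For a yes-instance, some realizable program fits $\cS_d$. For a no-instance, no program resolves $\cS_d$. Lemma~\ref{lem:scheme} now gives (b) and (c).
\end{proof}

\subsection{Why not copy the payload?}

We explain the mechanism informally before giving the codes. A network would like to copy $X$ and $Y$ along the two rows and ignore the choice nodes. But $X$ arrives spread over several symbols, in a code that cannot be decoded from $a_0$ and $\rho_0$ alone. The node $x_2$ needs a hint about the setting, and only $a_1$ can deliver it. To carry this hint together with $Y$, the group $a_1$ must use a code that is ambiguous in the same way. So $x_3$ needs a hint from $a_2$, and so on to the end of the chain. Every group is thus forced to use its control information. We route part of this information through the choice nodes, where it checks a constraint of the instance.

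\section{Encoding results for each quantization level}
\label{sec:codes}

\subsection{Binary networks}
\label{sec:binary}

Let $d=2$ and $b=2$. A \emph{state} is one of the words $\zs$, $\os$, $\sz$, $\so$. For a state $s$ and a bit $x$, let $e_s(x)\in\{0,1\}^2$ be obtained by writing $x$ in place of the star. A setting is a pair of states $(s_0,s_1)$ that occurs in the following table, which also defines a vector $\rho(s,s')$.
\[
\begin{array}{c|cccccc}
(s,s') & (\zs,\os) & (\so,\zs) & (\zs,\so) & (\so,\sz) & (\sz,\so) & (\os,\zs)\\
\hline
\rho(s,s') & (1,0) & (1,0) & (0,1) & (0,1) & (0,1) & (0,0)
\end{array}
\]
The six pairs are closed under reversal. So for every $t$, the pair $(s_t,s_{t+1})$ ranges over all six as the setting varies.

We represent the letters $0$, $*$, $1$ by a \emph{low bit} and a \emph{high bit}, namely $(0,0)$, $(0,1)$ and $(1,1)$. Each coordinate of $e_s(x)$ is then the majority of $x$ and the two bits of the corresponding letter. The $12$ control inputs are the bits of the four letters of $s_0$ and $s_1$, together with $\rho_0=\rho(s_0,s_1)$ and $\rho_1=\rho(s_1,s_0)$. We set $E_0^\sigma=e_{s_0}$. The query is $(1,0)$ or $(0,1)$, and the label is $X$ or $Y$ respectively. This is the chain sample $\cS_2$. It has $12+2+1+2=17$ inputs and $6\cdot4\cdot2=48$ points.

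An instance is a sequence of sets $C_1,\dots,C_{T-1}$, each with at most three Boolean variables. An assignment is \emph{valid} if $C_t$ contains a true variable for every even $t$ and a false variable for every odd $t$. \textsc{Set Splitting} is the case in which every set is listed twice in a row.

Let $h_t$ be the high bit of the first letter of $s_t$. Thus $h_t=0$ exactly when $s_t=\zs$. The chain is wired as follows.
\begin{itemize}
\item Each variable has a choice node, which reads $h_0$ and $h_1$.
\item The first node of $a_t$ reads $x_t$, the low bit of the first letter of $s_t$, and the choice nodes of $C_t$. For $t=T$ it reads $h_T$ instead of choice nodes.
\item The second node of $a_t$ reads $x_t$ and both bits of the second letter of $s_t$.
\end{itemize}
A program \emph{induces} the assignment in which a variable is true if its choice node takes the value $1$ at $(h_0,h_1)=(1,0)$.

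\begin{proposition}\label{prop:binary}
Every valid assignment is induced by a realizable program that fits $\cS_2$. Every program that resolves $\cS_2$ induces a valid assignment.
\end{proposition}

\begin{proof}
Given a valid assignment, let the choice nodes of true variables copy $h_0$ and those of false variables copy $h_1$. Each group $a_t$ then has access to $h_t$ and can compute $e_{s_t}(x_t)$ by majorities. Let every $F_t$ be
\[
F\bigl((u,v),(u',v'),(r,r')\bigr)=uv\ \vee\ r\,(u\vee vu')\ \vee\ r'\,(u\vee vv'),
\]
where products denote conjunctions. Substituting the six columns of the table shows that $F(e_s(x),e_{s'}(y),\rho(s,s'))=x$. Hence $x_{t+2}=x_t$ for all $t$, and $x_T$ and $x_{T+1}$ carry $X$ and $Y$ in a known order. The output selects one of them by a disjunction of two conjunctions with the query bits. All these functions are monotone and vanish at zero.

Now take a program that resolves $\cS_2$. The only injective monotone map on $\{0,1\}$ is the identity, so Lemma~\ref{lem:local} gives
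\begin{equation}\label{eq:identity}
F_t\bigl(E_t^\sigma(x),E_{t+1}^\sigma(y),\rho_t\bigr)=x\qquad\text{for all $\sigma$, $x$, $y$ and $t<T$}.
\end{equation}
We prove the following statement for $0\le t<T$ by induction.
\begin{quote}
$(P_t)$ The first coordinate of $E_t^\sigma$ is constantly $0$ whenever $s_t=\zs$. The second coordinate of $E_t^\sigma$ is constantly $1$ whenever $s_t=\so$.
\end{quote}
It holds for $t=0$ by the definition of $E_0^\sigma$. Assume $(P_t)$ with $t\le T-2$, and name each setting by its pair $(s_t,s_{t+1})$.

Let $\sigma$ and $\tau$ be settings with the same $\rho_t$, such that $s_t=\zs$ in $\sigma$ and $s_t=\so$ in $\tau$. By $(P_t)$ we have $E_t^\sigma(1)\le(0,1)\le E_t^\tau(0)$. By \eqref{eq:identity},
\[
F_t\bigl(E_t^\sigma(1),E_{t+1}^\sigma(0),\rho_t\bigr)=1
\quad\text{and}\quad
F_t\bigl(E_t^\tau(0),E_{t+1}^\tau(1),\rho_t\bigr)=0.
\]
Since $F_t$ is monotone,
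\begin{equation}\label{eq:hint}
\text{some coordinate is $1$ in $E_{t+1}^\sigma(0)$ and $0$ in $E_{t+1}^\tau(1)$.}
\end{equation}

First take $\sigma=(\zs,\os)$ and $\tau=(\so,\zs)$. The second letter of $s_{t+1}$ is a star in both. By monotonicity, the coordinate in \eqref{eq:hint} cannot be the second one. So the first coordinate of $E_{t+1}^\tau$ is $0$ at the argument $1$, and hence constantly. In every setting with $s_{t+1}=\zs$, the relevant low bit is $0$ and $(h_t,h_{t+1})=(1,0)$. The first coordinate is thus the same function in all these settings. This is the first half of $(P_{t+1})$.

Next take $\sigma=(\zs,\so)$ and $\tau=(\so,\sz)$. The first letter of $s_{t+1}$ is a star in both, and $(h_t,h_{t+1})$ equals $(0,1)$ in $\sigma$ and $(1,1)$ in $\tau$. By monotonicity, the coordinate in \eqref{eq:hint} cannot be the first one. So the second coordinate of $E_{t+1}^\sigma$ is $1$ at the argument $0$, and hence constantly. It depends on the setting only through the second letter of $s_{t+1}$. This completes the induction.

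Finally, let $1\le t<T$. In the setting $(s_t,s_{t+1})=(\so,\zs)$, the map $E_t^\sigma$ is injective and monotone with constant second coordinate. So the first node of $a_t$ takes the value $1$ when $x_t=1$. In the setting $(\zs,\so)$ it takes the value $0$ when $x_t=1$. The low bit that it reads is $0$ in both settings. Therefore some choice node of $C_t$ is $1$ at $(h_t,h_{t+1})=(1,0)$ and $0$ at $(h_t,h_{t+1})=(0,1)$. Its variable is true if $t$ is even and false if $t$ is odd.
\end{proof}

\subsection{Networks with at least three levels}
\label{sec:general}

Let $d\ge3$ and $b=4$. Programs may now use arbitrary functions, so we replace monotonicity by a counting argument. Put $L=2q+1$ and $r=\lfloor q^4/L\rfloor$. Then
\begin{equation}\label{eq:r}
r\ge q+1\qquad\text{and}\qquad rL\le q^4<r(L+1).
\end{equation}
Indeed, for $q=2$ we have $L=5$ and $r=3$. For $q\ge3$ we have $q^2\ge L$, so $r\ge L>q^4-rL$.

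A \emph{state} is an element of $\Z_r\times\Z_L$. We identify the states with distinct vectors of $Q^4$. For a state $s=(i,j)$ with $0\le j\le 2q$, and for $x\in Q$, define
\[
e_s(x)=(i,\ j'\bmod L),\qquad\text{where } j\le j'<j+q \text{ and } j'\equiv x \pmod q.
\]
The image $K_s=e_s(Q)$ is an interval of $q$ points on the $i$-th of $r$ cycles of length $L$. Write $s\perp s'$ if $K_s\cap K_{s'}=\emptyset$. This holds for states on different cycles, and for $(i,j)$ and $(i,j+q)$.

No single function decodes all these codes. The next lemma shows that this remains true for any other codes with the same disjointness relations.

\begin{lemma}\label{lem:cycle}
For every state $s$ let $K'_s\subseteq Q^4$ have $q$ elements, and suppose that $K'_s\cap K'_{s'}=\emptyset$ whenever $s\perp s'$. Then no map $g:Q^4\to Q$ is injective on every $K'_s$.
\end{lemma}

\begin{proof}
The $r$ sets $U_i=\bigcup_jK'_{(i,j)}$ are pairwise disjoint. By \eqref{eq:r}, some $i$ has $|U_i|\le L$. Fix this $i$.

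Joining $j$ to $j+q$ makes $\Z_L$ a cycle of length $2q+1$, whose stable sets have at most $q$ elements. So each point of $U_i$ lies in at most $q$ of the $L$ sets $K'_{(i,j)}$. There are $qL$ incidences and at most $L$ points. Hence each point lies in exactly $q$ of these sets.

If $g$ were injective on each of them, each would contain exactly one point of $g^{-1}(0)$. This would give $L=q\,|U_i\cap g^{-1}(0)|$. But $q\ge2$ does not divide $2q+1$.
\end{proof}

Two decoders do suffice. Call $(i,j)$ \emph{early} if $0\le j\le q$ and \emph{late} if $q<j\le 2q$. Given a state, let $\delta_{\mathrm{early}}$ return the residue modulo $q$ of the representative of its second coordinate in $[0,2q]$. Define $\delta_{\mathrm{late}}$ likewise, with representatives in $[q+1,3q+1]$. Then $\delta_{\mathrm{early}}(e_s(x))=x$ for early $s$, and $\delta_{\mathrm{late}}(e_s(x))=x$ for late $s$.

A triple of states $(s,s',\rho)$ is \emph{admissible} if
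\[
s \text{ is early and } s'=\rho,\qquad\text{or}\qquad s\text{ is late and } s'\perp\rho .
\]
Every pair $(s,s')$ extends to an admissible triple. A setting is a tuple $(s_0,s_1,\rho_0,\rho_1,z)$ in which $(s_0,s_1,\rho_0)$ and $(s_1,s_0,\rho_1)$ are admissible and $z\in\{0,\dots,q\}$.

The control inputs are $s_0$, the masked state $\tilde s_1=s_1+(z,0)$, $\rho_0$ and $\rho_1$, with four symbols each, and $z$, with two symbols. We set $E_0^\sigma=e_{s_0}$. A query is a triple $(X',Y',c)\in Q^2\times\{0,1\}$. The label is $c$ if $(X,Y)=(X',Y')$ and $1-c$ otherwise. This is the chain sample $\cS_d$. It has $18+4+1+3=26$ inputs.

Let $H$ be a graph without isolated vertices. Put $T=2|E(H)|$ and index the edges by the odd numbers $t<T$. The chain is wired as follows.
\begin{itemize}
\item Each vertex of $H$ has a choice node, which reads $z$.
\item For even $t$, the nodes of $a_t$ read $x_t$ and $s_0$.
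\item For odd $t$, they read $x_t$, $\tilde s_1$ and the choice nodes of the two ends of edge $t$.
\end{itemize}

\begin{proposition}\label{prop:general}
If $H$ has a proper coloring with $\binom{q+1}{2}$ colors, then some program fits $\cS_d$. Otherwise no program resolves $\cS_d$.
\end{proposition}

\begin{proof}
We use the two-element subsets of $\{0,\dots,q\}$ as colors. Given a proper coloring, let the choice node of a vertex compute a map $\{0,\dots,q\}\to Q$ that identifies the two elements of its color and no others. The two ends of an edge then determine $z$. So every group $a_t$ can recover $s_t$ and compute $e_{s_t}(x_t)$. Let
\[
F_t(a,a',\rho)=
\begin{cases}
\delta_{\mathrm{early}}(a) & \text{if } a'\in K_\rho,\\
\delta_{\mathrm{late}}(a) & \text{otherwise,}
\end{cases}
\]
and extend all functions arbitrarily to arguments that do not occur. By admissibility, $a_{t+1}\in K_{\rho_t}$ exactly when $s_t$ is early. Hence $x_{t+2}=x_t$ for all $t$, and the output can compute the label.

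Now take a program that resolves $\cS_d$. The set $E_t^\sigma(Q)$ depends only on $s_t$ and $z$. We write $K^t_{s,z}$ for it when $s_t=s$. It does not depend on $z$ when $t$ is even. By Lemma~\ref{lem:local}, it has $q$ elements when $t<T$. We prove the following statement for $0\le t<T$ by induction.
\begin{quote}
$(R_t)$ If $s\perp s'$, then $K^t_{s,z}\cap K^t_{s',z'}=\emptyset$ for all $z$ and $z'$.
\end{quote}
It holds for $t=0$ because $K^0_{s,z}=K_s$. Assume $(R_t)$ with $t\le T-2$, and suppose that $(R_{t+1})$ fails. Then there are states $\rho\perp\rho'$ and a vector
\[
a'\in K^{t+1}_{\rho,z}\cap K^{t+1}_{\rho',z'}.
\]
If $t$ is odd, we may take $z=z'=0$. So for either parity of $t$ we have $K^t_{s,z}=K^t_{s,z'}=K^t_{s,0}$ for every $s$. Let $g=F_t(\,\cdot\,,a',\rho)$.

For an early state $s$, there is a setting with $(s_t,s_{t+1},\rho_t)=(s,\rho,\rho)$ and last entry $z$. For a late state $s$, there is one with $(s_t,s_{t+1},\rho_t)=(s,\rho',\rho)$ and last entry $z'$. In both cases $a'=E_{t+1}^\sigma(y)$ for some $y\in Q$. By Lemma~\ref{lem:local}, the map $g$ is injective on $K^t_{s,0}$. This holds for all $s$, which contradicts $(R_t)$ and Lemma~\ref{lem:cycle}. The induction is complete.

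Each choice node maps $q+1$ values of $z$ into $Q$, so it identifies two of them. Color its vertex with such a pair. Suppose that both ends of edge $t$ receive the color $\{z,z'\}$. Take any state $s$ and put $s'=s+(z-z',0)$. Since $0<|z-z'|\le q<r$, the two states lie on different cycles, so $s\perp s'$. The pairs $(s,z)$ and $(s',z')$ give the same masked state and the same values at both choice nodes. Hence $K^t_{s,z}=K^t_{s',z'}$, contradicting $(R_t)$. The coloring is therefore proper.
\end{proof}

\begin{remark}
The second half of this proof uses only that neurons take values in $Q$. So the hardness extends to any finite-valued neuron model that can copy a value and in which constant-size blocks can compute arbitrary functions, as in Lemma~\ref{lem:scheme}.
\end{remark}

\section{Approximate Training is Hard}
\label{sec:gap}

We now combine independent copies of $\cS_d$ by recursive majority, as in \cite{OD}. The constant $1/2$ below is best possible, because the labels are balanced.

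\begin{theorem}\label{thm:gap}
For every $d\ge2$ and $\epsilon>0$ there is a sample with one output and balanced binary labels for which the following is NP-hard. Given an architecture, distinguish the case that \eqref{eq:erm} has value $0$ from the case that it has value at least $1/2-\epsilon$.
\end{theorem}

\begin{proof}
Let $D$ be the size of $\cS_d$. Put $\gamma_0=1-2/D$ and $\gamma_{j+1}=(3\gamma_j+\gamma_j^3)/4$. This sequence decreases to $0$, so we can fix $h$ with $\sqrt{\gamma_h}\le2\epsilon$.

The new sample consists of all $3^h$-tuples of points of $\cS_d$. The label of a tuple is obtained from the labels of its entries by a complete ternary tree of majority gates. The new scheme consists of $3^h$ disjoint copies of the chain from Section~\ref{sec:codes}, with their outputs as the leaves of such a tree. For a yes-instance, a realizable program fits the new sample.

Consider a no-instance and any program. No copy resolves $\cS_d$. So for each copy we can fix two points of $\cS_d$ that have different labels and on which the copy has the same output. Partition $\cS_d$ into this pair and singletons, and take the product of these partitions over all copies. The output of the program is constant on each cell of the product.

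Draw a uniform point of the new sample, and then a second uniform point from its cell. Write labels as $\pm1$. In each copy, the labels of the two points are uniform and have correlation $1-2/D=\gamma_0$. Different copies are independent. The majority of $y_1,y_2,y_3$ is
\[
\tfrac12\,(y_1+y_2+y_3-y_1y_2y_3),
\]
so one level of the tree keeps the labels uniform and turns correlation $\gamma_j$ into $\gamma_{j+1}$.

Let $\beta$ be the mean label in the drawn cell. Given the cell, the two points are independent, so $\mathbb{E}[\beta^2]=\gamma_h$. A constant output errs on at least a $(1-|\beta|)/2$ fraction of the cell. The total error is thus at least
\[
\tfrac12\bigl(1-\mathbb{E}|\beta|\bigr)\ \ge\ \tfrac12\bigl(1-\sqrt{\gamma_h}\bigr)\ \ge\ \tfrac12-\epsilon .
\]
Lemma~\ref{lem:scheme} completes the reduction.
\end{proof}

\section{Training under Network Structure}
\label{sec:structure}

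\subsection{Bounded width and data-independent polytopes}

Say that a polytope \emph{encodes} an architecture $G$ if, for every sample, one of its faces projects onto the convex hull of the parameter vectors that fit this sample. Part (a) of the next theorem is a polyhedral form of the tractability for bounded width proved in \cite{GSS}. Part (b) shows that its size is nearly optimal.

\begin{theorem}\label{thm:polytope}
\leavevmode
\begin{enumerate}[(a)]
\item For fixed $d$ and $n$, every architecture $G$ of width $w$ is encoded by a polytope with $2^{O(w)}|V(G)|$ variables and constraints.
\item For $d=2$, there are architectures with $17$ inputs, one output, arbitrarily large width $w$ and polynomially many neurons, for which every encoding polytope has $2^{\Omega(w/\log w)}$ facets.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), introduce binary variables for the digits of all parameters, and for the digits of the value of each neuron on each point of $W_d^n$. For each non-input neuron $v$, one constraint states that its parameters lie in $W_d$ and that its values are computed correctly. If $v\in V_i$, let its bag contain its parameters and the values of all neurons in $V_{i-1}\cup V_i$. Ordered by layers, these bags form a path that is a tree-decomposition, and each has $O(w)$ variables. Apply Theorem~\ref{thm:BM}. Requiring the correct outputs on a sample fixes some binary variables to $0$ or $1$, which defines a face.

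For (b), we use the theorem of G\"o\"os, Jain and Watson \cite{GJW}: there are $N$-vertex graphs $H$ of bounded degree such that every polytope projecting onto the stable set polytope of $H$ has $2^{\Omega(N/\log N)}$ facets. We may assume that $H$ has no isolated vertices.

In Section~\ref{sec:binary}, let the sets $C_t$ with odd $t$ be the edges of $H$. Let $C_t=\{v_0\}$ for even $t$, where $v_0$ is a new variable. In the valid assignments, the sets of true vertices of $H$ are exactly the stable sets. Lemma~\ref{lem:scheme} gives an architecture with $O(N^2)$ neurons and width $w=\Theta(N)$.

Let $P$ be the convex hull of the parameter vectors that fit $\cS_2$. Fix all parameters to their values in the proof of Lemma~\ref{lem:scheme}, except for the weights entering the last neuron of each block. Since $P$ lies in the unit cube, this defines a face of $P$. On this face, a variable is true in the induced assignment exactly when the last neuron of its block gives weight $1$ to the term $h_0$. By Proposition~\ref{prop:binary}, the face projects onto the stable set polytope of $H$. Taking preimages, so does a face of any encoding polytope. A face has at most as many facets as the polytope itself.
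\end{proof}

\subsection{Bounded depth}

Let $p\le d^n$ be the number of distinct input vectors in the sample. The \emph{trace} of a neuron is the vector of its $p$ values. A bound of the following kind is proved in \cite{GSS}. We include a short proof for completeness.

\begin{lemma}\label{lem:degree}
There is a computable number $\Delta=\Delta(p,d)$ such that, in any network, all but $\Delta$ of the weights entering a neuron can be set to zero without changing its trace.
\end{lemma}

\begin{proof}
Group the entering arcs by their weight and the trace of their tail. There are at most $d^{p+1}$ groups. Let $\nu$ count the arcs that we keep from each group. Preserving the trace imposes one linear equation or inequality on $\nu$ for each of the $p$ input vectors. After adding slack variables, we obtain a system $A\nu'=c$ over the nonnegative integers, whose dimensions and entries are bounded in terms of $p$ and $d$.

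The solution that keeps all arcs dominates a minimal solution $\nu'$. Then $(\nu',1)$ is a minimal nonzero solution of the homogeneous system with matrix $M=(A\mid -c)$. By Pottier's bound \cite{Pot}, every such solution has $\ell_1$-norm at most $(1+\max_i\sum_j|M_{ij}|)^p$.
\end{proof}

\begin{theorem}\label{thm:depth}
Problem \eqref{eq:erm} is fixed-parameter tractable in $n+m+k$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:degree} to every neuron of an optimal network. Call a neuron \emph{relevant} if it reaches an output along arcs of nonzero weight. There are at most $R=m(1+\Delta+\dots+\Delta^k)$ relevant neurons.

By \cite{NSS}, one can construct in time $2^{O(R)}|V(G)|^{O(1)}$ a family of maps $V(G)\to\{1,\dots,R\}$ such that every set of at most $R$ neurons is mapped injectively by some member. Compose these maps with all maps $\{1,\dots,R\}\to Q^p$. Each composition proposes a trace for every non-input neuron. One of the proposals is correct on all relevant neurons.

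Given a proposal, process the layers in order. The inputs are \emph{good} and keep their true traces. Another neuron is good if it can compute its proposed trace from the traces of at most $\Delta$ good in-neighbors. To test this, keep at most $\Delta$ good in-neighbors with each trace and try all parameters.

All good neurons can realize their traces simultaneously, with the unused parameters set to zero. Under the correct proposal, all relevant neurons are good, by induction on the layers. So among the proposals in which all outputs are good, one with the fewest errors yields an optimal network.
\end{proof}

\section{Conclusion and final remarks}
\label{sec:conclusion}

Quantized training remains NP-hard when the precision, the dimensions and the sample are all constants, and it is hard even to improve on a constant predictor by a fixed margin. In fixed dimension, the problem becomes tractable as soon as either the width or the depth is bounded. The path of identical bags appears on both sides. It yields a polytope that does not depend on the sample, and it yields a hard sample that does not depend on the architecture.

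We have not tried to minimize the numbers $17$ and $26$, and the smallest input dimension for which training is NP-hard remains open. So does the logarithmic gap in the exponents of Theorem~\ref{thm:polytope}. It would also be interesting to know whether a chain can be forced inside a regular architecture, such as a locally connected one.

\end{document}
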